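# The Rate Loss of Embedded Bit Allocation for Collaborative Intelligence

Claude

*Autonomous unpublished manuscript*

**Abstract.** In multi-stream collaborative intelligence (CI), $N$ feature tensors share a bit budget and support $k$ tasks. When the tasks tighten their distortion targets, the new Pareto-optimal allocation may give some tensor fewer bits than it has already received. We determine the worst-case cost of this effect for progressive transmission under the exponential distortion-rate model. Let $B$ be the sum, over the streams, of the reciprocal of the stream's smallest decay exponent. If the targets are known in advance, one embedded allocation is within $B\,[\log_2((\ln k)/e)+o(1)]$ bits of optimal at every layer as $k\to\infty$, for any number of streams and layers. This is sharp when there are at least $k$ of each. The bound also holds, with $B=N/2$, for every memoryless finite-variance vector source under $k$ weighted sums of component squared errors. If tasks are revealed only when first requested, and all exponents equal $\beta$, the minimax loss is exactly $\beta^{-1}\log_2 N!$, given at least $N$ tasks and layers. If the tasks are known but future targets are not, the worst-case loss lies between $\Omega(B\sqrt{\log k})$ and $B\log_2k$.

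## I. Introduction

In collaborative intelligence, an edge device runs the first part of a neural network and sends compressed features to the cloud, which completes the inference. Networks with skip connections produce several feature tensors, and these may serve several tasks. In [1], [2], task distortions were modeled as sums of exponentials in the tensor rates, and allocations were optimized for one fixed budget.

Features can also be sent progressively. JPEG2000, the codec used in [1], has an embedded bitstream [3], so the cloud could receive coarse tensors first and refine them later. However, bits spent on one tensor cannot afterwards be moved to another. This is harmless for a single task, because reverse water-filling never lowers a rate as the budget grows. With several tasks, optimal rates can fall even though no target is relaxed (Section VI). How close to Pareto-optimal can one progressive transmission remain at all of its $L$ layers?

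The answer depends on what the encoder knows about the future. With $n=\min\{k,L\}$, and with the loss measured in the unit $B$ of Section III, we obtain:

- For targets known in advance, an upper bound of $\log_2((\ln n)/e)+o(1)$ as $n\to\infty$ (Section IV-A).
- A lower bound matching it up to $o(1)$ when $N\ge n$, and the first-order behavior as $N$, $k$ and $L$ grow in any proportion (Section IV-B).
- The same upper bound for arbitrary finite-variance sources under weighted component errors, sharp for Gaussian sources when $N\ge n$ (Section IV-C).
- The exact minimax loss for equal exponents when future tasks are unknown (Section V-A).
- A lower bound of order $\sqrt{\log k}$ when only the future targets are unknown (Section V-B).

Section II discusses earlier results and Section III sets up the problem. Sections IV and V treat planned and on-demand refinement. Section VI works through an example and Section VII concludes. The longer proofs are in the appendices.

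## II. Related work

In [1], the Pareto set is characterized for $2\times k$ systems and bounded for $3\times2$ systems, one budget at a time. Layered codecs serving several tasks have been built, for example in [4]. In [5], the relative priority of feature directions in a Gaussian multi-task bottleneck is shown to reverse as the rate grows. The task weights there are fixed, and the encoder is redesigned at each rate.

Successive refinement is studied in [6]–[8]. In [9], its rate loss under one squared-error criterion is bounded by half a bit for every source, and refinements appear in [10]. In [11], Gaussian sources are shown to have no loss under one weighted squared error.

The closest work is [12], which constrains the components of a vector source separately and finds a second-stage loss of up to half a bit for two correlated Gaussian components. Our setting differs in three respects: (1) each constraint may involve many components, so loss occurs even for independent components; (2) the numbers of components, constraints and layers are arbitrary; (3) we determine how the worst-case loss grows with these numbers. In particular, no constant bound per component, like that of [9], holds for many criteria.

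Several tools are borrowed. Lemma 1 is the proportional fairness condition [13]. The harmonic weights in Appendix A are in the spirit of universal codes for the integers [14]. The additive-noise bound in Appendix D is from [9], [15], and Appendix F uses sets with small overlaps, as in [16]. The elimination adversary in Appendix E goes back to [17]. In [18] such an adversary gives the ratio $(N!)^{1/N}$ for online Nash welfare, where items arrive and utilities grow. In our problem, the feasible set shrinks.

## III. Preliminaries

### A. Distortion-rate model

Following [1], the distortion of task $i$ at rates $\mathbf R=(R_1,\dots,R_N)\ge\mathbf 0$ is
$$D_i(\mathbf R)=\gamma_i+\sum_{j=1}^N\alpha_{i,j}2^{-\beta_{i,j}R_j},\tag{1}$$
with $\alpha_{i,j}\ge0$ and $\beta_{i,j}>0$. Write $|\mathbf R|=\sum_jR_j$, and let
$$\beta_j=\min_i\beta_{i,j},\qquad B=\sum_j 1/\beta_j .$$
Adding $1/\beta_j$ bits to each stream at least halves every $D_i-\gamma_i$, so $B$ is a natural unit of rate.

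We use the normalized rates $z_j=(\ln2)\beta_jR_j$, the weights $\mu_j=1/(B\beta_j)$, and the average $\langle z\rangle=\sum_j\mu_jz_j$. Functions of vectors act coordinatewise. Then
$$|\mathbf R|=\frac{B\langle z\rangle}{\ln 2},\qquad D_i-\gamma_i=\sum_j\mu_ja_{i,j}e^{-\kappa_{i,j}z_j},\tag{2}$$
where $a_{i,j}=\alpha_{i,j}/\mu_j$ and $\kappa_{i,j}=\beta_{i,j}/\beta_j\ge1$.

A *target* is a vector $\mathbf d$ with $\gamma_i<d_i\le\infty$. An allocation *meets* it if $D_i\le d_i$ for all $i$. Let $\mathbf R^*(\mathbf d)$, or $z^*(\mathbf d)$ in normalized form, be an allocation of least total rate that meets $\mathbf d$.

**Lemma 1.** The allocation $z^*(\mathbf d)$ is unique, and every $z$ meeting $\mathbf d$ satisfies $\langle e^{z^*(\mathbf d)-z}\rangle\le1$.

*Proof.* Since $\kappa_{i,j}\ge1$, the feasible set is convex in $x=e^{-z}\in(0,1]^N$. The optimum $x^*$ maximizes the strictly concave function $\langle\ln x\rangle$ on it. The derivative at $x^*$ toward a feasible $x$ is $\langle x/x^*\rangle-1$, which cannot be positive. ∎

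By uniqueness, $\mathbf R^*(\mathbf d)$ is Pareto-optimal for the budget $|\mathbf R^*(\mathbf d)|$. Conversely, when all $\alpha_{i,j}>0$, every Pareto-optimal allocation equals $\mathbf R^*(\mathbf d)$ for its own distortion vector $\mathbf d$.

### B. Rate loss

**Definition 1.** A *schedule* is a sequence of targets $\mathbf d^1\ge\dots\ge\mathbf d^L$. An *embedded allocation* for it is a sequence $\mathbf R^1\le\dots\le\mathbf R^L$ in which $\mathbf R^\ell$ meets $\mathbf d^\ell$. Its *loss* is
$$\max_\ell\big(|\mathbf R^\ell|-|\mathbf R^*(\mathbf d^\ell)|\big).$$
The infimum of the loss over all embedded allocations is denoted by $\Delta$.

There are two simple ways to obtain an embedded allocation. The *running maximum* takes $z^\ell=\max_{s\le\ell}z^*(\mathbf d^s)$. The *task maximum* takes $z^\ell=\max_iz^{\ell,i}$, where $z^{\ell,i}$ is optimal for the single constraint $D_i\le d_i^\ell$. The latter is embedded because the reverse water-filling rates [1, Sec. IV] do not decrease as a target tightens.

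**Lemma 2.** The running maximum loses at most $B\log_2N$, and the task maximum at most $B\log_2k$.

*Proof.* For $s\le\ell$, Lemma 1 gives $z_j^*(\mathbf d^s)-z_j^*(\mathbf d^\ell)\le\ln(1/\mu_j)$, and $\langle\ln(1/\mu)\rangle\le\ln N$. For the second claim, Jensen's inequality and Lemma 1 give
$$\langle\max_iz^{\ell,i}-z^*(\mathbf d^\ell)\rangle\le\ln\sum_i\langle e^{z^{\ell,i}-z^*(\mathbf d^\ell)}\rangle\le\ln k.\qquad∎$$

### C. Conventions for lower bounds

Our lower bounds use $\gamma_i=0$ and a common exponent $\beta$, so that $D_i=\sum_j\alpha_{i,j}e^{-z_j}$ and $B=N/\beta$. They rely on Gibbs' inequality: for positive $P_j$ with sum $P$,
$$\sum_je^{-x_j}\le1\quad\Longrightarrow\quad\sum_jP_jx_j\ge\sum_jP_j\ln(P/P_j).\tag{3}$$

Some coefficients will be zero, whereas [1] takes them positive. This makes no difference. Each proof bounds $|\mathbf R^*|$ using finitely many allocations that meet their targets strictly. Replacing the zeros by small positive numbers keeps these allocations feasible and only restricts the embedded ones.

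A system with $N_0\le N$ streams can be *padded* to $N$ streams. Replace each stream by $c=\lfloor N/N_0\rfloor$ copies, divide the coefficients by $c$, and add unused streams. Averaging the rates of the copies preserves embeddedness and, by convexity, feasibility. Hence a lower bound on $\Delta/B$ is retained up to the factor $cN_0/N\ge1-N_0/N$. We may also add unconstrained tasks and repeat layers.

## IV. Planned refinement

In this section the encoder knows the whole schedule. Let $n=\min\{k,L\}\ge4$ and $\varepsilon_n=(\ln\ln n)/\ln n$. All implied constants are absolute.

### A. Upper bound

We prove slightly more than is needed here, for use in Section IV-C.

**Lemma 3.** Let $y^\ell\in[0,\infty]^N$ meet $\mathbf d^\ell$ for each $\ell$. There is an embedded allocation, with finite rates, such that for every $\ell$,
$$\big\langle\ln(1+e^{z^\ell-y^\ell})\big\rangle\le\ln\ln n-1+O(\varepsilon_n).$$

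*Proof.* Given in Appendix A.

**Theorem 1.** For every system (1) and every schedule with $n\ge4$,
$$\Delta\le B\Big[\log_2\frac{\ln n}{e}+O(\varepsilon_n)\Big].$$

*Proof.* Apply Lemma 3 with $y^\ell=z^*(\mathbf d^\ell)$, and use $x\le\ln(1+e^x)$ and (2). ∎

The construction can be understood as follows. When a task tightens its target, the encoder must divide the allowed distortion among the streams. The best division changes later, as other tasks drive some streams to higher rates. We therefore average the future divisions, with weights inversely proportional to how far ahead they lie. Only $O(\ln n)$ time scales matter for each tightening, so normalizing the weights costs a factor of about $\ln n$ in distortion.

### B. Lower bounds

Let $\Delta^*(N,k,L)$ be the supremum of $\Delta/B$ over $N\times k$ systems and $L$-layer schedules.

**Theorem 2.** If $N\ge n\ge4$, then
$$\Delta^*(N,k,L)=\log_2\frac{\ln n}{e}+O(\varepsilon_n).$$
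The lower bound holds with all exponents equal to any prescribed $\beta$.

*Proof.* Given in Appendix B.

Far fewer streams already produce the leading term.

**Theorem 3.** If $\nu=\min\{N,\ln k,\ln L\}\ge3$, then
$$\log_2\nu-2\log_2\ln\nu-O(1)\le\Delta^*(N,k,L)\le\log_2\nu+O(1).$$

*Proof.* Given in Appendix C.

### C. General sources

The bound of Theorem 1 is not specific to model (1) or to separate coding of the streams. Let $X=(X_1,\dots,X_N)$ be a memoryless source with any joint distribution and variances $0<\sigma_j^2<\infty$. Let task $i$ have distortion $\sum_jw_{i,j}\mathbb E(X_j-\hat X_j)^2$, where $w_{i,j}\ge0$.

For a positive target $\mathbf d$, let $R_X(\mathbf d)$ be the infimum of $I(X;\hat X)$ over $\hat X$ meeting $\mathbf d$. We define the loss by the usual single-letter expression [7], [8], [12]:
$$\Delta_X=\inf\max_\ell\big[I(X;\hat X^1,\dots,\hat X^\ell)-R_X(\mathbf d^\ell)\big],$$
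where the infimum is over joint distributions in which each $\hat X^\ell$ meets $\mathbf d^\ell$.

**Theorem 4.** For every such source and every schedule with $n\ge4$,
$$\frac{\Delta_X}{N}\le\frac12\log_2\frac{\ln n}{e}+O(\varepsilon_n).$$
If $N\ge n$, independent Gaussian components attain this bound up to $O(\varepsilon_n)$ for suitable weights and targets.

*Proof.* Given in Appendix D.

## V. On-demand refinement

An *on-demand rule* deterministically chooses $\mathbf R^\ell\ge\mathbf R^{\ell-1}$ meeting $\mathbf d^\ell$ without seeing later targets.

### A. Unknown tasks

Suppose that the coefficients of a task are revealed only when its target first becomes finite. Define
$$\Gamma(N,L)=\max\sum_{s=1}^qm_s\log_2\frac{M_s}{m_s},\qquad M_s=m_s+\dots+m_q,\tag{4}$$
where the maximum is over $q\le L$ and positive integers $m_1,\dots,m_q$ with sum $N$.

**Theorem 5.** Let all exponents equal $\beta$, and let $k\ge\min\{N,L\}$. With unknown tasks, the smallest worst-case loss of an on-demand rule is $\Gamma(N,L)/\beta$, and the running maximum achieves it. For $L\ge N$, we have $\Gamma(N,L)=\log_2N!$.

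*Proof.* Given in Appendix E.

For equal exponents and $N=k=L=n$, the worst-case loss in units of $B$ is thus $\log_2(n/e)+o(1)$ with unknown tasks. With a known schedule, it is $\log_2((\ln n)/e)+o(1)$.

### B. Known tasks

In a deployed system, all distortion surfaces may have been fitted beforehand. This knowledge does not recover the bound of Theorem 1.

**Theorem 6.** For every $k\ge3$, there is a $k$-task system with equal exponents and at most $k$ streams on which every on-demand rule, even one that knows the system, loses at least $(B/e)\lfloor\sqrt{\log_3k}\rfloor$ on some schedule.

*Proof.* Given in Appendix F.

The task maximum is an on-demand rule with loss at most $B\log_2k$. We have not closed the gap between these two bounds.

## VI. Example

Let $D_1=2^{-R_1}+2^{-R_2}$ and $D_2=2^{-R_2}$, with targets $\mathbf d^1=(1,\frac12)$ and $\mathbf d^2=(1,\frac18)$. The optimal allocations are $(1,1)$ and $(\log_2\frac87,3)$. Tightening the second target therefore lowers the first rate, and the running maximum loses $\log_2\frac74\approx0.81$ bit.

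A planned encoder can start with $2^{-R_1}=p$ and $2^{-R_2}=1-p$, where $\frac12\le p\le\frac78$. Its losses at the two layers are $\log_2\frac1{4p(1-p)}$ and $\log_2\frac7{8p}$. They are equal at $p=\frac57$, which gives $\Delta=\log_2\frac{49}{40}\approx0.29$ bit.

## VII. Conclusion

Pareto-optimal allocations for multi-task CI cannot always be sent progressively. Under the exponential model and with a known schedule, the worst-case cost per unit $B$ is doubly logarithmic in the number of tasks, and we found its additive constant. For equal exponents and unknown tasks, we found the cost exactly. The case of known tasks and unknown targets remains open between the orders $\sqrt{\log k}$ and $\log k$.

These are worst-case results, and the lower bounds use requirements spanning many orders of magnitude. We have not measured the loss on trained networks.

## Appendix A: Proof of Lemma 3

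Let $\phi(x)=\ln(1+e^x)$, with $\phi(-\infty)=0$. Set
$$\eta=\frac1{\ln n},\quad\theta=\frac{\eta^3}{n},\quad H=\frac{1+\ln(1/\theta)}{1-\eta},\quad A=\int_0^1\ln(Hx+6)\,dx .$$
Then $A\ge\ln6$ and $H=\ln n+O(\ln\ln n)$, so
$$A=\ln H-1+O\Big(\frac{\ln H}{H}\Big)=\ln\ln n-1+O(\varepsilon_n).$$
Let $W=\lceil3\ln^2n\rceil$ if $k\le L$, and $W=\infty$ otherwise.

*Step 1: Reduction to an average.* For a probability vector $\pi$ on the layers, let
$$F(z,\pi)=\sum_\ell\pi_\ell\langle\phi(z^\ell-y^\ell)\rangle .$$
This function is continuous, convex in $z$ on the convex set of embedded allocations, and linear in $\pi$ on a compact simplex. The minimax theorem [19] gives $\inf_z\max_\pi F=\sup_\pi\inf_zF$. It therefore suffices to find, for each $\pi$, an embedded $z$ with $F(z,\pi)\le A+O(\eta)$.

We may assume that all $\pi_\ell>0$. Indeed, $\phi\ge0$ implies $F(z,\pi)\le F(z,\pi')/(1-\xi)$ for $\pi'_\ell=(1-\xi)\pi_\ell+\xi/L$, and $\xi>0$ is arbitrary.

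*Step 2: Requests.* Divide $[0,1)$ into consecutive half-open intervals of lengths $\pi_1,\dots,\pi_L$. For $t$ in the $\ell$-th interval, let $u_i(t)$ be $-\ln(d_i^\ell-\gamma_i)$ rounded up to a multiple of $\eta$, or $-\infty$ if $d_i^\ell=\infty$. Also let $y_j(t)=y_j^\ell+\eta$. Each $u_i$ is nondecreasing. Since $\kappa_{i,j}\ge1$, the quantities $Q_{i,j}(t)=a_{i,j}e^{u_i(t)-\kappa_{i,j}y_j(t)}$ satisfy
$$\sum_j\mu_jQ_{i,j}(t)\le1.\tag{5}$$

A *request* is a pair $r=(i,u)$, where $u$ is a finite value of $u_i$. Let $s_r$ be the first time at which $u_i=u$. Call $r$ *live* while $u\le u_i(t)<u+W\eta$. This happens on an interval $[s_r,s_r+\tau_r)$ with $0<\tau_r\le1$. At most $W$ requests of each task are live at any time, so
$$\sum_r\tau_r\le kW.\tag{6}$$

*Step 3: The allocation.* For $t\ge s_r$, put $q_{r,j}(t)=e^{u-u_i(t)}Q_{i,j}(t)$. Define
$$p_{r,j}=\eta+\frac1H\int_0^{\tau_r}\frac{q_{r,j}(s_r+v)}{\max\{v,\theta\tau_r\}}\,dv.\tag{7}$$
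The integral of $1/\max\{v,\theta\tau_r\}$ over $[0,\tau_r]$ is $1+\ln(1/\theta)=(1-\eta)H$. Hence (5) gives $\sum_j\mu_jp_{r,j}\le1$. With $\ln0=-\infty$, let
$$\zeta_{r,j}=\frac1{\kappa_{i,j}}\ln\frac{a_{i,j}e^u}{p_{r,j}},\qquad z_j(t)=\max\big(\{0\}\cup\{\zeta_{r,j}:s_r\le t\}\big).$$
Then $z(t)$ is finite, nondecreasing and constant on each layer. For the current request $r=(i,u_i(t))$ of a constrained task,
$$D_i-\gamma_i\le e^{-u_i(t)}\sum_j\mu_jp_{r,j}\le d_i^\ell-\gamma_i .$$
Thus $z$ is an embedded allocation.

*Step 4: One stream.* Fix $j$, and split $[0,1)$ into the maximal intervals on which $z_j$ is constant. There are at most $L$ of them. Where $z_j=0$, we have $\phi(z_j-y_j)\le\ln2\le A$.

Every other interval has the form $[s_r,s_r+\lambda_0)$, with $z_j=\zeta_{r,j}$ for a request $r=(i,u)$. Different intervals have different requests. On such an interval, let $f(v)=q_{r,j}(s_r+v)/p_{r,j}$. Then $e^{z_j-y_j}=f^{1/\kappa_{i,j}}\le1+f$, so $\phi(z_j-y_j)\le\ln(2+f)$.

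For any $c>0$,
$$\ln(2+f)\le\ln(2+c)+\frac{2+f}{2+c}-1\le\ln(c+6)+\frac fc-1.\tag{8}$$
The first inequality is concavity. The second uses $x\le\ln(1+2x)$ for $x=2/(2+c)\in[0,1]$.

Let $\lambda=\min\{\lambda_0,\tau_r\}$, and choose $c(v)=H\max\{v,\theta\tau_r\}/\lambda$. By (7), $\int_0^\lambda f/c\,dv\le\lambda$. Also,
$$\ln(c+6)\le\ln(Hv/\lambda+6)+\max\{0,\ln(\theta\tau_r/v)\}.$$
Integrating (8) over the live part of the interval therefore gives
$$\int_0^\lambda\ln(2+f)\,dv\le\lambda A+\theta\tau_r.\tag{9}$$
On the rest of the interval, $r$ is no longer live. Since $p_{r,j}\ge\eta$, there we have
$$\ln(2+f)\le A+f\le A+\eta^{-1}e^{-W\eta}Q_{i,j}(t).\tag{10}$$

*Step 5: Summation.* For a fixed stream, the values $\tau_r$ that occur in (9) add up to at most $\min\{L,kW\}$, by (6) and $\tau_r\le1$. Bound $Q_{i,j}$ in (10) by its sum over all tasks, add over the intervals, and average over $j$ using (5). Undoing the shift of $y$ costs at most $\eta$, since $\phi(x+\eta)\le\phi(x)+\eta$. We obtain
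$$F(z,\pi)\le A+\eta+\theta\min\{L,kW\}+k\eta^{-1}e^{-W\eta}.$$
If $k\le L$, the last two terms are at most $4\eta$ and $n^{-2}\ln n$. Otherwise they equal $\eta^3$ and $0$. ∎

## Appendix B: Proof of Theorem 2

Theorem 1 gives the upper bound. Since $\Delta\ge0$, we may assume that $n$ is large. Let
$$m=\lfloor n/\ln^2n\rfloor,\qquad P_a=\lfloor m/a\rfloor,\qquad N_0=\sum_{a=1}^mP_a=m(\ln m+O(1)).$$
The streams are the $N_0$ pairs $(a,b)$ of positive integers with $ab\le m$. Task $r\in\{1,\dots,n\}$ uses the set
$$S_r=\{(a,b):b\equiv r \bmod P_a\},$$
which contains one stream for each $a$. Its distortion is $\sum_{j\in S_r}e^{-z_j}$. There are $n$ layers, and the target of task $r$ drops from $\infty$ to $e^{-\Lambda r}$ at layer $r$.

For $\ell\ge m$, let $\rho_j(\ell)$ be the last $r\le\ell$ with $j\in S_r$. The stream of $S_r$ with first index $a$ has $\rho_j(\ell)=r$ exactly when $r\le\ell<r+P_a$. Hence, for $1\le v\le m$, exactly $\#\{a:P_a\ge v\}=P_v$ streams have $\rho_j(\ell)=\ell-v+1$.

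*One layer.* Fix $\xi>0$, and give these $P_v$ streams the rate $\Lambda\rho_j(\ell)+\ln P_v+\xi$. Each task $r\le\ell$ then has distortion at most $e^{-\Lambda r}(e^{-\xi}+me^{-\Lambda})$, which is below its target for large $\Lambda$. Thus
$$\sum_j\big(z_j^*(\mathbf d^\ell)-\Lambda\rho_j(\ell)\big)\le\sum_vP_v\ln P_v+N_0\xi.\tag{11}$$

*Embedded allocations.* For the stream $j\in S_r$ with first index $a$, let $x_{r,a}=z_j^r-\Lambda r$. Feasibility gives $\sum_ae^{-x_{r,a}}\le1$, so $x_{r,a}\ge0$. Embeddedness gives $z_j^\ell-\Lambda\rho_j(\ell)\ge x_{r,a}$ whenever $\rho_j(\ell)=r$.

Average over $m\le\ell\le n$, keep only the tasks with $m\le r\le n-m+1$, and apply (3) to each of them. Some layer $\ell\ge m$ then satisfies
$$\sum_j\big(z_j^\ell-\Lambda\rho_j(\ell)\big)\ge\frac{n-2m+2}{n-m+1}\sum_aP_a\ln\frac{N_0}{P_a}\ge\sum_aP_a\ln\frac{N_0}{P_a}-O\Big(\frac{N_0}{\ln n}\Big).\tag{12}$$

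*Comparison.* The bounds $P_a\le m/a$ and $P\ln P\le P+\ln P!$ give, respectively,
$$\sum_aP_a\ln P_a\le\sum_{ab\le m}\ln\frac ma,\qquad\sum_bP_b\ln P_b\le\sum_{ab\le m}(1+\ln a).$$
Adding them yields $2\sum_aP_a\ln P_a\le N_0\ln(em)$. Subtract (11) from (12), with $\xi=1/\ln n$, to get
$$\frac\Delta B\ge\log_2\frac{N_0}{em}-O\Big(\frac1{\ln n}\Big)=\log_2\frac{\ln n}{e}-O(\varepsilon_n).$$
Since $N_0=O(n/\ln n)$, padding to $N\ge n$ streams costs a further $O(\varepsilon_n)$. ∎

## Appendix C: Proof of Theorem 3

Lemma 2 and Theorem 1 give the upper bound. For the lower bound, take $N_0=\lfloor\nu/\ln\nu\rfloor$ streams, and let $M=\lceil\ln\nu\rceil$. Then $M^{N_0}\le e^\nu\le\min\{k,L\}$.

Index both tasks and layers by the words $t\in\{0,\dots,M-1\}^{N_0}$ in lexicographic order. Let $g_j(t)$ be the integer with base-$M$ digits $t_1\dots t_{j-1}$, where $g_1=0$. From layer $t$ onward, we require
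$$D_t=\sum_{j:\,t_j=0}e^{\Lambda g_j(t)-z_j}\le1 .$$

*One layer.* At layer $t$, take $y_j=\Lambda g_j(t)+\ln3+\mathbf 1\{t_j=0\}\ln N_0$. Then $D_t\le\frac13$. For a task $s<t$, consider the first position at which $s$ and $t$ differ. The earlier positions contribute at most $\frac13$ to $D_s$, this position at most $\frac13$, and the later ones at most $N_0e^{-\Lambda}$. So $y$ is strictly feasible for large $\Lambda$. For uniformly random $t$,
$$\mathbb E\sum_j\big(y_j-\Lambda g_j(t)\big)=N_0\ln3+\frac{N_0}{M}\ln N_0\le N_0\ln(3e).$$

*Embedded allocations.* Let $x_j(t)=z_j^t-\Lambda g_j(t)$. Setting the digit $t_j$ to zero gives a layer no later than $t$ with the same $g_j$, so it cannot increase $x_j$. Let $Z$ be the number of zero digits of $t$. By (3) and the convexity of $Z\ln Z$,
$$\mathbb E\sum_jx_j(t)\ge M\,\mathbb E\sum_{j:\,t_j=0}x_j(t)\ge M\,\mathbb E[Z\ln Z]\ge N_0\ln\frac{N_0}{M}.$$
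Therefore $\Delta/B\ge\log_2\frac{N_0}{3eM}=\log_2\nu-2\log_2\ln\nu-O(1)$. Padding costs $O(1)$, because $N_0/N\le1/\ln\nu$. ∎

## Appendix D: Proof of Theorem 4

Consider system (1) with $\gamma_i=0$, $\alpha_{i,j}=w_{i,j}\sigma_j^2$ and all exponents equal to $2$, so that $B=N/2$.

*Upper bound.* Choose $V^\ell$ meeting $\mathbf d^\ell$ with $I(X;V^\ell)\le R_X(\mathbf d^\ell)+\xi$. After replacing $V^\ell$ by $\mathbb E[X\mid V^\ell]$, its component errors have the form $\sigma_j^2e^{-y_j^\ell}$ with $y_j^\ell\in[0,\infty]$. Let $z^\ell$ be given by Lemma 3.

Put $\hat X^\ell=X+G^\ell$, where $G^\ell$ is independent of $(X,V^\ell)$ and has independent centered Gaussian components of variances $\sigma_j^2e^{-z_j^\ell}$. Then $\hat X^\ell$ meets $\mathbf d^\ell$. The variances do not increase with $\ell$, so $G^{\ell-1}$ can be formed by adding independent noise to $G^\ell$. Consequently,
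$$\begin{aligned}I(X;\hat X^1,\dots,\hat X^\ell)&=I(X;X+G^\ell)\\&\le I(X;V^\ell)+I(X;X+G^\ell\mid V^\ell)\\&\le I(X;V^\ell)+h(X-V^\ell+G^\ell)-h(G^\ell)\\&\le R_X(\mathbf d^\ell)+\xi+\tfrac12\sum_j\log_2\big(1+e^{z_j^\ell-y_j^\ell}\big).\end{aligned}$$
The last step is the Gaussian bound on differential entropy. Apply Lemma 3 and let $\xi\to0$.

*Lower bound.* Let the components be independent Gaussians. Independent test channels give $R_X(\mathbf d)\le|\mathbf R^*(\mathbf d)|$. For any $U$,
$$I(X;U)\ge\sum_jI(X_j;U)\ge\sum_j\frac12\log_2\frac{\sigma_j^2}{\mathbb E\operatorname{Var}(X_j\mid U)}.$$
Take $U=(\hat X^1,\dots,\hat X^\ell)$, assuming without loss of generality that the mutual information is finite. The summands on the right are nonnegative and nondecreasing in $\ell$, and as rates they meet $\mathbf d^\ell$. They form an embedded allocation, so $\Delta_X\ge\Delta$. Theorem 2 completes the proof. ∎

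## Appendix E: Proof of Theorem 5

*Upper bound.* Fix a layer $\ell$, and assign each stream to a layer at which its running maximum up to $\ell$ is attained. List the nonempty classes $A_1,\dots,A_q$ in the order of their layers. Let $m_s=|A_s|$, and let $y^s$ be the optimal allocation at the layer of $A_s$. Define
$$\bar y^s=\frac1{M_s}\sum_{r\ge s}m_ry^r\quad(s\le q),\qquad\bar y^{q+1}=z^*(\mathbf d^\ell),\qquad\Phi_s=\sum_{r<s}\sum_{j\in A_r}(y_j^r-\bar y_j^s).$$
Then $\Phi_1=0$, and the loss at layer $\ell$ is $\Phi_{q+1}/(\beta\ln2)$.

Fix $s\le q$, and let $v=y^s-\bar y^{s+1}$. By convexity, $\bar y^{s+1}$ meets the target for which $y^s$ is optimal. Lemma 1 therefore gives $\sum_je^{v_j}\le N$. Since $\bar y^s-\bar y^{s+1}=(m_s/M_s)v$,
$$\Phi_{s+1}-\Phi_s=\frac{m_s}{M_s}\sum_jf_jv_j,$$
where $f_j$ equals $1$ on $A_1\cup\dots\cup A_{s-1}$, equals $M_s/m_s$ on $A_s$, and vanishes elsewhere. We have $\sum_jf_j=N$, so the inequality $fv\le f\ln f-f+e^v$ gives $\sum_jf_jv_j\le M_s\ln(M_s/m_s)$. Summing over $s$ bounds the loss by $\Gamma(N,L)/\beta$.

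*Lower bound.* Fix $m_1,\dots,m_q$ attaining (4), and let $U_1$ contain all streams. At layer $s$, reveal the constraint $\sum_{j\in U_s}e^{-z_j}\le e^{-\Lambda s}$. After the rule responds, let $A_s$ consist of the $m_s$ streams of $U_s$ with the largest rates, and set $U_{s+1}=U_s\setminus A_s$.

Since $|U_s|=M_s$, (3) shows that the average rate on $A_s$ is at least $\Lambda s+\ln M_s$ from then on. On the other hand, for $\xi>0$ and large $\Lambda$, the rates $\Lambda s+\ln m_s+\xi$ on $A_s$ meet all $q$ constraints strictly. The loss at layer $q$ is thus at least $(\Gamma(N,L)-N\xi/\ln2)/\beta$, and $\xi$ is arbitrary.

*The case $L\ge N$.* We have $\prod_s(M_s/m_s)^{m_s}\le\prod_s\binom{M_s}{m_s}\le N!$, with equality when every $m_s=1$. ∎

## Appendix F: Proof of Theorem 6

Let $g=\lfloor\sqrt{\log_3k}\rfloor$. The streams are the $N=2^{g^2}$ binary $g\times g$ matrices. A *subcube* is obtained by fixing some entries and leaving the others free. Each of the $3^{g^2}\le k$ subcubes $S$ defines a task with distortion $\sum_{j\in S}e^{-z_j}$.

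We use a random schedule. Independently for each $\ell$, let $T_\ell$ contain one position from each row, chosen independently and uniformly, and let $\omega_\ell$ be a uniform binary pattern on $T_\ell$. Let $U_1$ contain all streams. Obtain $U_{\ell+1}$ from $U_\ell$ by deleting the matrices that equal $\omega_\ell$ on $T_\ell$.

A subcube is *active* at layer $\ell<L$ if its set of free positions is $T_\ell$ and it lies in $U_\ell$. At layer $\ell\le L$, lower to $e^{-\Lambda\ell}$ the targets of all active subcubes and of all single points of $U_\ell$.

Let $\rho_j$ be the last $\ell\le L$ with $j\in U_\ell$. A subcube active at layer $\ell$ has exactly one stream with $\rho_j=\ell$, and its other streams have $\rho_j>\ell$. Hence, for $\xi>0$ and large $\Lambda$, the rates $\Lambda\rho_j+\xi$ meet $\mathbf d^L$ strictly.

Now fix an on-demand rule. The single-point tasks force $z_j^L\ge\Lambda\rho_j$ for every $j$. Condition on $T_1,\dots,T_\ell$ and $\omega_1,\dots,\omega_{\ell-1}$, which determine $z^\ell$ and the active subcubes. In each active subcube, the stream with $\rho_j=\ell$ is uniform among its $2^g$ members. By (3), the expected value of $z_j^\ell-\Lambda\ell$ for that stream is at least $g\ln2$. These streams are distinct across subcubes and layers, so
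$$\mathbb E\sum_j(z_j^L-\Lambda\rho_j)\ge g\ln2\sum_{\ell<L}\mathbb E\big[\#\{\text{subcubes active at layer }\ell\}\big].\tag{13}$$

Fix $T_\ell$ and one of the $N2^{-g}$ subcubes with these free positions. For $s<\ell$, it contains a matrix equal to $\omega_s$ on $T_s$ with probability
$$\mathbb E\,2^{|T_s\cap T_\ell|-g}=c\,2^{-g},\qquad c=(1+1/g)^g<e .$$
These events are independent over $s$. The sum in (13) therefore equals $\sum_{\ell<L}N2^{-g}(1-c2^{-g})^{\ell-1}$, which tends to $N/c>N/e$ as $L\to\infty$.

For large $L$ and small $\xi$, the expected loss at layer $L$ exceeds $gN/(e\beta)=Bg/e$. Some schedule thus has at least this loss. ∎

## References

[1] S. Ranjbar Alvar and I. V. Bajić, "Pareto-optimal bit allocation for collaborative intelligence," *IEEE Trans. Image Process.*, 2021, arXiv:2009.12430.

[2] S. Ranjbar Alvar and I. V. Bajić, "Bit allocation for multi-task collaborative intelligence," in *Proc. IEEE ICASSP*, 2020.

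[3] D. Taubman, "High performance scalable image compression with EBCOT," *IEEE Trans. Image Process.*, 2000.

[4] H. Choi and I. V. Bajić, "Scalable image coding for humans and machines," *IEEE Trans. Image Process.*, 2022.

[5] N. Stiles and G. W. Wornell, "Optimal multitask representations under a rate constraint: An information bottleneck analysis," arXiv:2610.30493, 2026.

[6] W. H. R. Equitz and T. M. Cover, "Successive refinement of information," *IEEE Trans. Inf. Theory*, 1991.

[7] B. Rimoldi, "Successive refinement of information: Characterization of the achievable rates," *IEEE Trans. Inf. Theory*, 1994.

[8] M. Effros, "Distortion-rate bounds for fixed- and variable-rate multiresolution source codes," *IEEE Trans. Inf. Theory*, 1999.

[9] L. Lastras and T. Berger, "All sources are nearly successively refinable," *IEEE Trans. Inf. Theory*, 2001.

[10] H. Feng and M. Effros, "Improved bounds for the rate loss of multi-resolution source codes," in *Proc. IEEE ISIT*, 2001.

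[11] L. Babaoglu, S. Chen, and A. Khisti, "Multi-bitwidth quantization for LLMs using additive codebooks," arXiv:2606.12876, 2026.

[12] J. Nayak, E. Tuncel, D. Gündüz, and E. Erkip, "Successive refinement of vector sources under individual distortion criteria," *IEEE Trans. Inf. Theory*, 2010.

[13] F. P. Kelly, A. K. Maulloo, and D. K. H. Tan, "Rate control for communication networks: Shadow prices, proportional fairness and stability," *J. Oper. Res. Soc.*, 1998.

[14] P. Elias, "Universal codeword sets and representations of the integers," *IEEE Trans. Inf. Theory*, 1975.

[15] R. Zamir, "The rate loss in the Wyner–Ziv problem," *IEEE Trans. Inf. Theory*, 1996.

[16] N. Nisan and A. Wigderson, "Hardness vs randomness," *J. Comput. Syst. Sci.*, 1994.

[17] R. M. Karp, U. V. Vazirani, and V. V. Vazirani, "An optimal algorithm for on-line bipartite matching," in *Proc. ACM STOC*, 1990.

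[18] Z. Yang, L. Liao, and C. Kroer, "Greedy-based online fair allocation with adversarial input: Enabling best-of-many-worlds guarantees," arXiv:2308.09277, 2023.

[19] M. Sion, "On general minimax theorems," *Pacific J. Math.*, 1958.
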